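# Descent and Line Search in Multisweep Asynchronous SOR for the Symmetric Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A descent property is established for asynchronous successive overrelaxation (SOR) with arbitrarily many sweeps and arbitrary delays between synchronizations. Updates are assumed to be ordered: each variable is updated from its own latest value and never from older data than before. Let $\mu$ be the spectral radius of the absolute value of the Jacobi matrix of a symmetric linear complementarity problem, let $\omega>0$ be the relaxation factor, and let $\sigma=|1-\omega|+\omega\mu$. If $\sigma\le1$, the quadratic objective never exceeds its value at the last synchronization. If $\sigma<1$, then $p$ rounds of updates multiply the optimality gap by at most $\sigma^{2p}$. This bound is sharp, and it gives linear convergence of multisweep SOR with line search. For every positive definite matrix and every $\omega\in(0,2)$ with $\sigma>1$, both descent and convergence with line search can fail. The proof rests on an exact formula for the optimality gap as an integral of least 1-norm residuals.

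**Key Words:** Linear complementarity, asynchronous algorithm, successive overrelaxation, line search, multigrid smoothing

**Abbreviated Title:** Descent in Multisweep Asynchronous SOR

## 1. Introduction

De Leone and Mangasarian [8] studied asynchronous SOR for the symmetric linear complementarity problem, with the processors synchronized after every sweep. For a strictly diagonally dominant matrix they obtained the relaxation interval $(0,1]$, which a line search enlarges to $(0,2]$. They also tested a variant, DASOR10, that makes ten sweeps between synchronizations, and left its convergence open. The line search version of that variant raises a more basic question. Can a long asynchronous run end at a worse objective value than the one it started from?

Neither of the two standard theories answers this. The theory of totally asynchronous iterations [6, 3, 7, 9] allows arbitrary delays and covers multisweep SOR without line search. It measures progress in a weighted maximum norm, however, and a line search can undo that progress completely (Example 3.3). Analyses based on the objective [19, 7, 2, 16, 5] need no diagonal dominance, but their relaxation factor must shrink as the delays grow. This includes the recent energy norm bound of Carson and Ma [5], which holds in expectation for randomly chosen coordinates.

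We show that the objective cannot get worse anywhere in the range of the first theory, provided information is used in the order in which it was produced. In fact the optimality gap is multiplied by at most the square of the maximum norm contraction factor. No constant depending on the dimension, the conditioning or the delays appears. For the synchronous projected gradient method, a bound of this exact form, with the Euclidean contraction factor, is due to Taylor, Hendrickx and Glineur [18]. We know of no earlier such bound under arbitrary delays, even for linear equations.

The idea is as follows. An ordered run contracts distances in a weighted maximum norm, and it contracts residuals in the dual 1-norm. Wolfson-Pou and Chow [21] observed that these two norms do not increase for linear equations in a model without communication delays. We show that the optimality gap equals the integral over $\lambda$ of the least residual within distance $\lambda$ of the current point, so that the two contraction factors multiply. The last step follows Tartar's nonlinear interpolation argument [17]. What makes it give descent is that the integral equals the gap exactly, and not merely up to constants.

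Section 2 contains this identity (Theorem 2.6), the descent theorem (Theorem 2.7) and convergence with line search (Corollary 2.8). For $\mu\le1$, $\omega<1$ and a bounded number of sweeps, Theorem 2.11 gives a decrease that does not depend on the conditioning. This covers singular diagonally dominant matrices. Under the usual approximation property it also gives a mesh-independent rate for multigrid with ordered asynchronous smoothing. Asynchronous smoothers have been tested in [1, 10]. Section 3 shows that neither the bound on $\sigma$ nor the ordering assumption can be dropped.

A word on notation. $R^n_+$ is the nonnegative orthant and $z_+$ is the projection of $z$ onto it. For a matrix $A$, $A_r$ is row $r$, $|A|$ is the entrywise absolute value, and $\rho(A)$ is the spectral radius. The 2-norm is $\|z\|$, and $\|z\|_M=(z^TMz)^{1/2}$ for positive definite $M$. Matrix norms are the induced ones, and $0^0=1$.

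## 2. Multisweep Asynchronous Successive Overrelaxation Algorithms

Let $M\in R^{n\times n}$ be symmetric with positive diagonal $D$, and let $q\in R^n$. We consider the problem

$$Mz+q\ge0,\quad z\ge0,\quad z^T(Mz+q)=0. \tag{2.1}$$

When $M$ is positive semidefinite, its solutions are the minimizers in

$$f^*:=\inf_{z\ge0}f(z),\qquad f(z):=\tfrac12z^TMz+q^Tz. \tag{2.2}$$

SOR and the values of $f$ are unaffected by the change of variables $z\mapsto D^{1/2}z$, so we assume $D=I$. For $\omega>0$ put

$$B:=I-M,\quad H:=I-\omega M,\quad \mu:=\rho(|B|),\quad \sigma:=|1-\omega|+\omega\mu. \tag{2.3}$$

Then $\sigma\le1$ if and only if $\mu\le1$ and $\omega\le2/(1+\mu)$. The eigenvalues of $M$ lie in $[1-\mu,1+\mu]$. If the original matrix is diagonally dominant then $\mu\le1$, and if it is strictly so then $\mu<1$.

The symmetric matrix $|B|$ is, after a permutation, a direct sum of irreducible blocks. Their Perron vectors [20] give a vector $v>0$ with $|B|v\le\mu v$, and hence $|H|v\le\sigma v$. We use the weighted norms

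$$\|x\|_\infty:=\max_r|x_r|/v_r,\qquad \|x\|_1:=\sum_rv_r|x_r|.$$

The **residual** of $z\in R^n_+$ is the vector $R(z)$ with components

$$R_r(z):=\min\{|M_rz+q_r-w|\ :\ w\ge0,\ wz_r=0\}. \tag{2.4}$$

It vanishes exactly at the solutions of (2.1).

**2.1 Definition** A **schedule** is a finite list of updates $t=1,\dots,N$, where update $t$ acts on variable $j(t)$, together with a relation "$t$ sees $u$" that can hold only when $u<t$. It is **ordered** if:

(a) every update sees all earlier updates of its own variable;

(b) if $t$ sees $u$, then $t'$ sees $u'$ whenever $t'\ge t$, $u'\le u$, $j(t')=j(t)$ and $j(u')=j(u)$.

It **contains $p$ rounds**, $p\ge0$, if there are $0=T_0<\dots<T_p\le N$ such that, for $k=1,\dots,p$, every variable has an update in $(T_{k-1},T_k]$ that sees all updates $u\le T_{k-1}$.

A schedule is run from $z(0)=z\in R^n_+$ as follows. Let $\hat z_s(t)$ be the value written by the last update of variable $s$ that $t$ sees, or $z_s$ if there is none. Update $t$ changes only the variable $r=j(t)$, to

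$$z_r(t)=\big(\hat z_r(t)-\omega(M_r\hat z(t)+q_r)\big)_+=\big(H_r\hat z(t)-\omega q_r\big)_+. \tag{2.5}$$

We write $Sz:=z(N)$. If $\delta_u$ is the change made by update $u$, then for an ordered schedule

$$\hat z_s(t)=z_s+\sum\{\delta_u\ :\ j(u)=s,\ t\text{ sees }u\}. \tag{2.6}$$

**2.2 Remark** Number the updates in order of completion. A shared memory run is ordered if no two processors work on the same variable at once and each read returns the current content of its location. The reads of one update need not be simultaneous. The first condition holds automatically for static allocation, and for dynamic allocation it is enforced by skipping any variable that is still in progress. A message passing run is ordered if each variable has one owner and messages are used in the order sent.

Every initial segment of an ordered schedule is ordered. A schedule that updates every variable contains one round. All results below hold for each schedule separately, so the timing may depend on the data in any way.

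**2.3 Multisweep Asynchronous SOR Algorithm** Let $z^0\in R^n_+$. For $i=0,1,2,\dots$ run from $z^i$ an ordered schedule that updates every variable and contains $p_i\ge1$ rounds. Call the result $y^i$. Synchronize, and choose any $z^{i+1}\in R^n_+$ with $f(z^{i+1})\le f(y^i)$. In particular, the **line search** version takes a minimizer of $f$ on

$$\{z^i+\alpha(y^i-z^i):\alpha\in R\}\cap R^n_+. \tag{2.7}$$

We need two estimates for $S$. The first is the classical one [6, 3].

**2.4 Distance Lemma** Let $\sigma\le1$, and let the schedule be ordered and contain $p$ rounds. Then $\|Sz-Sy\|_\infty\le\sigma^p\|z-y\|_\infty$ for all $z,y\in R^n_+$.

**Proof** Let $d(t)=z(t)-y(t)$. By (2.5), for $r=j(t)$,

$$|d_r(t)|\le\sigma v_r\|\hat z(t)-\hat y(t)\|_\infty.$$

Hence $\|d(t)\|_\infty\le\|d(0)\|_\infty$ for all $t$. Suppose that $\|d(t)\|_\infty\le\sigma^{k-1}\|d(0)\|_\infty$ for all $t\ge T_{k-1}$. By 2.1(b), every value held at a time $t\ge T_k$ was written by an update that sees all $u\le T_{k-1}$. Such an update reads only values held at times $\ge T_{k-1}$. Therefore $\|d(t)\|_\infty\le\sigma^k\|d(0)\|_\infty$ for all $t\ge T_k$. ∎

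The second estimate uses the fact that, in an ordered schedule, each change reaches each variable only once.

**2.5 Residual Lemma** Under the same assumptions, $\|R(Sz)\|_1\le\sigma^p\|R(z)\|_1$ for all $z\in R^n_+$.

**Proof** If $\sigma=0$, then $M=I$ and $\omega=1$. Each update then sets its variable to its optimal value and the claim is clear. So let $\sigma>0$.

Append $n$ fictitious updates $N+r$, with $j(N+r)=r$, which see $1,\dots,N$ and write nothing. For any update $t$, real or fictitious, let $r=j(t)$ and

$$\xi_t:=H_r\hat z(t)-\omega q_r.$$

Let $\xi_t^-$ be the same quantity for the preceding update of variable $r$. If there is none, let $\xi_t^-:=z_r-\omega w_r$, where $w_r$ attains the minimum in (2.4) at $z$. In either case, variable $r$ has the value $(\xi_t^-)_+$ just before update $t$. Hence

$$|\delta_t|\le|\xi_t-\xi_t^-|\quad(t\le N),\qquad \omega R_r(Sz)\le|\xi_t-\xi_t^-|\quad(t=N+r). \tag{2.8}$$

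The second inequality follows by taking $w=((\xi_t^-)_+-\xi_t^-)/\omega$ in (2.4) at $Sz$.

Let $U_t$ be the set of updates seen by $t$ but by no earlier update of variable $r$. Let $\chi_t=1$ if $t$ is the first update of $r$, and $\chi_t=0$ otherwise. By (2.6) and 2.1(b),

$$|\xi_t-\xi_t^-|\le\chi_t\,\omega R_r(z)+\sum_{u\in U_t}|H_{r\,j(u)}|\,|\delta_u|. \tag{2.9}$$

Let $l(t)$ be the number of $k\in\{1,\dots,p\}$ with $T_k<t$. Then $l(t)=0$ when $\chi_t=1$, and $l(t)=p$ when $t>N$. Moreover,

$$u\in U_t\ \Longrightarrow\ l(t)\le l(u)+1.$$

This is trivial if $l(u)\ge p-1$. Otherwise $u\le T_{l(u)+1}$, so some update of $r$ in round $l(u)+2$ sees $u$, and hence $t\le T_{l(u)+2}$.

Multiply (2.9) by $v_r\sigma^{-l(t)}$ and sum over all $t$. Each $u$ belongs to $U_t$ for at most one update $t$ of each variable. Also $\sum_rv_r|H_{rs}|\le\sigma v_s$ by symmetry. With $\Sigma:=\sum_{u\le N}v_{j(u)}\sigma^{-l(u)}|\delta_u|$, we obtain from (2.8)

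$$\Sigma+\omega\sigma^{-p}\|R(Sz)\|_1\le\omega\|R(z)\|_1+\Sigma.\qquad∎$$

We next express the optimality gap through the two quantities that these lemmas control. For $z\in R^n_+$ and $\lambda\ge0$ define

$$C_\lambda(z):=\{y\ge0:\|y-z\|_\infty\le\lambda\},\qquad V_\lambda(z):=\inf_{y\in C_\lambda(z)}\|R(y)\|_1.$$

The key point is that a minimizer of $f$ on the box $C_\lambda(z)$ also has the least residual there. Taut strings have a similar simultaneous minimizing property [12], and the sign argument below is a discrete form of that of Brezis and Strauss [4].

**2.6 Optimality Gap Theorem** Let $\mu\le1$. Then for every $z\in R^n_+$

$$f(z)-f^*=\int_0^\infty V_\lambda(z)\,d\lambda. \tag{2.10}$$

**Proof** Let $F(\lambda)$ be the minimum of $f$ on $C_\lambda(z)$. Since $f$ is convex, so is $F$. Also $F$ is continuous, $F(0)=f(z)$, and $F(\lambda)\to f^*$ as $\lambda\to\infty$. It therefore suffices to show that $-V_\lambda(z)$ is a subgradient of $F$ at each $\lambda>0$.

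Let $x$ minimize $f$ on $C_\lambda(z)$. Write $Mx+q=w+h$, where $w$ is supported on $\{r:x_r=0\}$ and $h$ on $\{r:x_r>0\}$. A component $x_r=0$ is below its upper bound because $\lambda>0$. The optimality conditions on the box thus give $w\ge0$ and

$$h_r\ne0\ \Longrightarrow\ x_r=z_r-\lambda v_r\operatorname{sign}h_r. \tag{2.11}$$

In particular $R(x)=|h|$. For $\nu\ge0$ and $y\in C_\nu(z)$, convexity and (2.11) give

$$f(y)\ge f(x)+w^Ty+h^T(y-z)+h^T(z-x)\ge F(\lambda)-(\nu-\lambda)\|h\|_1.$$

So $-\|h\|_1$ is a subgradient of $F$ at $\lambda$. It remains to show that $\|R(y)\|_1\ge\|h\|_1$ for every $y\in C_\lambda(z)$.

Write $My+q=w'+h'$, with $w'$ attaining the minima in (2.4), so that $R(y)=|h'|$. Let $d=y-x$. Put $\eta_r=\operatorname{sign}h_r$ if $h_r\ne0$, and $\eta_r=\operatorname{sign}d_r$ otherwise. By (2.11), $\eta_rd_r=|d_r|$ for all $r$. Hence

$$\sum_rv_r\eta_rM_rd\ \ge\ \|d\|_1-v^T|B||d|\ \ge\ (1-\mu)\|d\|_1\ \ge\ 0.$$

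If $\eta_r=1$, then $y_r>0$ and so $w'_r=0$. If $\eta_r=-1$, then $x_r>0$ and so $w_r=0$. Thus $\eta_r(w_r-w'_r)\ge0$ for all $r$. Since $h'=h+Md+(w-w')$, we conclude that

$$\|h'\|_1\ \ge\ \sum_rv_r\eta_rh'_r\ \ge\ \sum_rv_r\eta_rh_r=\|h\|_1.\qquad∎$$

Our principal result now follows.

**2.7 Asynchronous Descent Theorem** Let $\mu\le1$ and $0<\omega\le2/(1+\mu)$. Then $f(Sz)\le f(z)$ for every ordered schedule and every $z\in R^n_+$. If $f^*$ is finite and the schedule contains $p$ rounds, then

$$f(Sz)-f^*\le\sigma^{2p}\big(f(z)-f^*\big). \tag{2.12}$$

**Proof** The case $\sigma=0$ is again clear, so let $c:=\sigma^p>0$. Let $y\in C_\lambda(z)$, and run the same schedule from $y$. By Lemma 2.4, $Sy\in C_{c\lambda}(Sz)$. By Lemma 2.5, $\|R(Sy)\|_1\le c\|R(y)\|_1$. Hence $V_{c\lambda}(Sz)\le cV_\lambda(z)$, and by (2.10)

$$f(Sz)-f^*=c\int_0^\infty V_{c\lambda}(Sz)\,d\lambda\le c^2\int_0^\infty V_\lambda(z)\,d\lambda=c^2\big(f(z)-f^*\big).$$

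This proves both claims when $f^*$ is finite. If $f^*=-\infty$, replace $B$ by $\kappa B$ with $0<\kappa<1$, which makes $M$ positive definite. Letting $\kappa\uparrow1$ gives $f(Sz)\le f(z)$. ∎

**2.8 Convergence Corollary for Algorithm 2.3** Let $\mu<1$ and $0<\omega<2/(1+\mu)$. Then the iterates of Algorithm 2.3 converge to the unique solution $z^*$ of (2.1), and

$$\tfrac{1-\mu}{2}\|z^i-z^*\|^2\le f(z^i)-f^*\le\sigma^{2(p_0+\dots+p_{i-1})}\big(f(z^0)-f^*\big).$$

In particular this holds for $0<\omega\le1$ when $M$ is strictly diagonally dominant.

**2.9 Remark** Equality is attained in (2.12) for every $p$ if $B\ge0$ and $\omega\le1$, or if $B\le0$ and $\omega\ge1$. In these cases $H=\pm|H|$. Take $p$ Jacobi sweeps near a positive solution, with the error along a Perron vector of $|B|$. Note also that Theorem 2.7 compares each intermediate point of a run with the starting point. It does not say that each single update lowers $f$.

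When $\sigma=1$, the bound (2.12) gives no strict decrease. To treat this case we consider **linear runs**, in which update $t$ has its own factor $\omega_t$ and acts on a vector $e$ by

$$e_r(t)=(1-\omega_t)e_r(t-1)+\omega_tB_r\hat e(t),\qquad r=j(t). \tag{2.13}$$

Here $\hat e(t)$ is defined in the same way as $\hat z(t)$. Let $Q$ be the matrix of the map $e(0)\mapsto e(N)$. For positive definite $M$, let $X^*:=M^{-1}X^TM$ denote the adjoint of $X$ with respect to $\|\cdot\|_M$. We shall use the finite-dimensional case of an observation of Krein [11] and Lax [13]:

$$\|X\|_M^2=\rho(X^*X)\le\|X^*\|_\infty\|X\|_\infty. \tag{2.14}$$

**2.10 Reversal Lemma** Let $M$ be positive definite. Given an ordered schedule, list its updates and their factors in reverse order, and let $u$ see $t$ exactly when $t$ saw $u$. The new schedule is ordered, and its matrix is $Q^*$.

**Proof** Conditions 2.1(a) and (b) are unchanged by the reversal. Let $E\in R^{n\times N}$ have the $j(t)$th unit vector as column $t$, and let $\Omega=\operatorname{diag}(\omega_t)$. Define the multisweep substitution operator $K\in R^{N\times N}$ by $K_{tu}=M_{j(t)j(u)}$ if $t$ sees $u$, and $K_{tu}=0$ otherwise. It is strictly lower triangular. By (2.6), the vector of changes satisfies $\delta=-\Omega(E^TMe+K\delta)$. Hence

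$$Q=I-WM,\qquad W=E(I+\Omega K)^{-1}\Omega E^T.$$

Reversal replaces $K$ by $K^T$. Since $(I+\Omega K^T)^{-1}\Omega=\Omega(I+K^T\Omega)^{-1}$, it replaces $W$ by $W^T$. Finally, $I-W^TM=Q^*$. ∎

**2.11 Sufficient Decrease Theorem** Let $\mu\le1$ and $0<\omega<1$. Let an ordered schedule update each variable at least once and at most $m$ times, and put $\epsilon:=(1-\omega)^m$. Then for all $z\in R^n_+$

$$f(z)-f(Sz)\ge\frac{\epsilon^3}{8}\,\big\|z-(z-\omega(Mz+q))_+\big\|^2. \tag{2.15}$$

If the projection is omitted from (2.5), then for all $z\in R^n$

$$f(z)-f(Sz)\ge\frac{\omega\epsilon}{2}\,\|Mz+q\|^2. \tag{2.16}$$

**Proof** Both sides of these inequalities are continuous in $B$, so we may assume $\mu<1$. Put $g=Mz+q$. The projection in (2.5) can only shorten a step. Therefore $z(t)+M^{-1}q$ is a linear run (2.13) starting from $M^{-1}g$, for suitable $\omega_t\in[0,\omega]$. Fix these factors and the resulting matrix $Q$, and define

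$$a_r:=1-\prod_{j(t)=r}(1-\omega_t)\in[0,1-\epsilon],\qquad A:=\operatorname{diag}(a_r).$$

Start the linear run from an arbitrary $e$. Unrolling the updates $u\le t$ of variable $r$ gives

$$e_r(t)=\Big(1-\sum_u\alpha_u\Big)e_r+\sum_u\alpha_uB_r\hat e(u),\qquad \alpha_u\ge0,\quad\sum_u\alpha_u\le a_r, \tag{2.17}$$

with $\sum_u\alpha_u=a_r$ when $t=N$. Suppose $\|e\|_\infty\le1$. Then $\|e(t)\|_\infty\le1$ for all $t$, and (2.17) gives $\|e(t)-\epsilon e\|_\infty\le1-\epsilon$. The same bound therefore holds for $\hat e(u)-\epsilon e$. Substituting it into (2.17) with $t=N$, we get

$$\big|(Qe)_r-(1-a_r)e_r-\epsilon a_rB_re\big|\le(1-\epsilon)a_rv_r.$$

Put $\theta=\epsilon(2-\epsilon)$, $G=A/(2-\epsilon)$ and $J=I-GM$. Then $\theta J=\theta I-\epsilon A+\epsilon AB$, and so

$$\big|((Q-\theta J)e)_r\big|\le(1-\epsilon)(1-\epsilon-a_r)v_r+(1-\epsilon)a_rv_r=(1-\theta)v_r.$$

Thus $\|Q-\theta J\|_\infty\le1-\theta$. The reversed schedule has the same $a_r$, and $J^*=J$. By Lemma 2.10 the same bound holds for $(Q-\theta J)^*$, and by (2.14) we have $\|Q-\theta J\|_M\le1-\theta$.

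Now take $e=M^{-1}g$. The entries of $G$ lie in $[0,\frac12]$ and $\|M\|\le2$, so

$$\|Je\|_M^2=\|e\|_M^2-2g^TGg+\|Gg\|_M^2\le\|e\|_M^2-g^TGg.$$

By the triangle inequality and the convexity of the square,

$$\|Qe\|_M^2\le(1-\theta)\|e\|_M^2+\theta\|Je\|_M^2\le\|e\|_M^2-\epsilon\,g^TAg.$$

This says that

$$f(z)-f(Sz)\ge\frac\epsilon2\,g^TAg\ge\frac\epsilon2\|Ag\|^2. \tag{2.18}$$

Without the projection, all $\omega_t=\omega$ and $a_r\ge\omega$, which gives (2.16).

To prove (2.15), let $x_r:=\max_t|z_r(t)-z_r|$. By (2.17),

$$z_r(t)-z_r=\sum_u\alpha_u\big(-g_r+B_r(\hat z(u)-z)\big).$$

Hence $x\le A|g|+(1-\epsilon)|B|x$. Since $|B|$ has 2-norm $\mu\le1$, it follows that $\epsilon\|x\|\le\|Ag\|$. The first update of variable $r$ writes a value within $(|B|x)_r$ of $(z_r-\omega g_r)_+$. Therefore

$$\|z-(z-\omega g)_+\|\le\big\|x+|B|x\big\|\le2\|Ag\|/\epsilon,$$

and (2.15) follows from (2.18). ∎

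The factor $\epsilon$ in (2.16) is needed. Take $n=2$, $B_{12}=1$, $q=0$ and $z=(1,-1)$, and update each variable $m$ times without letting it see the other. Then $Sz=(2\epsilon-1)z$, and the decrease is $\epsilon(1-\epsilon)\|Mz\|^2$.

**2.12 Convergence Corollary for Diagonally Dominant M** Let $\mu\le1$ and $0<\omega<1$. In Algorithm 2.3, let each variable be updated at most $m$ times between synchronizations. Then every accumulation point of $\{z^i\}$ solves (2.1).

**Proof** The sequence $f(z^i)$ is nonincreasing, so it converges if $\{z^i\}$ has an accumulation point $\bar z$. By (2.15), $\bar z=(\bar z-\omega(M\bar z+q))_+$, which is equivalent to (2.1). ∎

Inequality (2.16) is the smoothing property of Ruge and Stüben [15], so it can be combined with McCormick's V-cycle argument [14]. Consider a hierarchy of symmetric positive definite linear systems in which the matrix below $M$ is $P^TMP$, for a prolongation $P$ of full column rank. On each level but the coarsest, let $\Pi$ be the $M$-orthogonal projector whose null space is the range of $P$. The cycle solves exactly on the coarsest level. On every other level it makes one recursive coarse correction, started from zero, and then runs a schedule without projection. The processors are synchronized between levels.

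**2.13 Multigrid Corollary** Let $0<\omega<1$ and $\beta\ge1$. Suppose that on every level but the coarsest, $\mu\le1$ and

$$\|\Pi e\|_M^2\le\beta\|D^{-1/2}Me\|^2\quad\text{for all }e.$$

Suppose that each schedule is ordered and updates every variable between $1$ and $m$ times. Then each cycle multiplies the squared energy norm of the error by at most $1-\gamma$, where $\gamma=\omega(1-\omega)^m/\beta$, whatever the delays and the number of levels.

**Proof** We use induction on the level. The coarse correction turns the error $e$ into $\bar e=\Pi e+d$, where $\Pi d=0$ and $\|d\|_M^2\le(1-\gamma)\|e-\Pi e\|_M^2$. By (2.16), the squared error after smoothing is at most

$$\|\bar e\|_M^2-\gamma\|\Pi\bar e\|_M^2=(1-\gamma)\|\Pi e\|_M^2+\|d\|_M^2\le(1-\gamma)\|e\|_M^2.\qquad∎$$

## 3. Necessity of the Assumptions

Throughout this section $M$ is positive definite and $q=-Mz^*$ with $z^*>0$. For a fixed schedule and a sufficiently small error $e=z-z^*$, no projection is active. The error then evolves linearly, and $f(z)-f^*=\frac12\|e\|_M^2$. If the direction $d=Sz-z$ satisfies $e^TMd=0$, the line search (2.7) returns $z$ itself. When $e\ne0$ we say that the algorithm **stalls**, since repeating the schedule keeps it at a nonsolution forever.

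We first show that, over all ordered schedules, the range of Theorem 2.7 is exact for each individual matrix. The divergent run in the proof adapts the construction of Chazan and Miranker [6] to ordered schedules with a synchronized start.

**3.1 Necessity Theorem** Let $0<\omega<2$ and $\sigma>1$. Then:

(a) $f(Sz)>f(z)$ for some ordered schedule and some $z\in R^n_+$;

(b) the line search version of Algorithm 2.3 stalls for some ordered schedule and some starting point.

**Proof** (a) Choose $m$ so that $a:=1-(1-\omega)^m$ satisfies $a(1+\mu)>2$. If $\omega\ge1$, take $m=1$. If $\omega<1$, then $\mu>1$ and any large $m$ will do. Write $B=B^+-B^-$, where $B^+$ and $B^-$ are the entrywise positive and negative parts.

The schedule consists of stages, in each of which every variable is updated $m$ times. An update of $r$ in stage $k+1$ sees all earlier updates of $r$. For $s\ne r$, it sees the updates of $s$ in stages up to $k-1$ if $B_{rs}>0$, and in stages up to $k$ otherwise. This schedule is ordered. The error $e^k$ after stage $k$ of the linear run satisfies

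$$e^{k+1}=(1-a)e^k-aB^-e^k+aB^+e^{k-1},\qquad e^{-1}=e^0.$$

Consider the symmetric matrix $(a-1)I+aB^-+(a/\tau)B^+$. Its largest eigenvalue is $a-1+a\mu>1$ at $\tau=1$, and stays bounded as $\tau\to\infty$. Hence there are $\tau>1$ and $x\ne0$ with

$$(a-1)x+aB^-x+(a/\tau)B^+x=\tau x. \tag{3.1}$$

By (3.1), the numbers $\phi_k:=x^Te^k-(a/\tau)x^TB^+e^{k-1}$ satisfy $\phi_{k+1}=-\tau\phi_k$.

If $\phi_0$ vanished for every $e^0$, we would have $aB^+x=\tau x$. Then (3.1) would give $aB^-x=(\tau-a)x$ and so $Mx=0$, which is impossible. Thus $e^k$ is unbounded for some $e^0$, and finitely many stages give a matrix with $\|Q\|_M>1$. Scaling the initial error proves (a).

(b) Extend this schedule by cyclic serial updates, each of which sees everything before it. By the Ostrowski–Reich theorem [20], serial SOR converges for positive definite $M$ and $0<\omega<2$. So the $M$-norm of the matrix of the schedule tends to zero. Stop just before the first update that would make this norm at most $1$. Let $Q$ now be the matrix at that moment, and let $r$ be the variable of the omitted update.

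Since $\sigma>1$ and $\omega<2$, we have $\mu>0$ and thus $n\ge2$. Choose $e\ne0$ with $M_rQe=0$. The omitted update leaves $Qe$ unchanged, so $\|Qe\|_M\le\|e\|_M$. On the other hand $\|Q\|_M>1$. The unit sphere is connected, so some $e\ne0$ satisfies $\|Qe\|_M=\|e\|_M$.

Now run the schedule and then its reversal, with every update of the second half seeing all of the first half. The combined schedule is ordered, and by Lemma 2.10 its matrix is $Q^*Q$. For $d=Q^*Qe-e$ we have

$$e^TMd=\|Qe\|_M^2-\|e\|_M^2=0.$$

Scaling $e$ gives a stall. ∎

The schedules in Theorem 3.1 may need many processors and many sweeps. The next two examples use two processors, shared memory and ten sweeps, as in DASOR10.

**3.2 Example** The interval $(0,2]$ obtained in [8] for one sweep with line search does not extend to ten sweeps. Let $1<\omega\le2$, $n=2$, $M_{12}=2/\omega-1$ and $z^*=(1,1)$. The matrix $M$ is strictly diagonally dominant. Let the two variables be updated simultaneously in each sweep. Starting from $z=0$, the sweeps alternate between $(2,2)$ and $0$. After ten sweeps $Sz=z$, and the algorithm stalls. Together with Corollary 2.8, this shows that $(0,1]$ is exactly the part of $(0,2]$ on which ordered DASOR10 with line search converges for all strictly diagonally dominant matrices.

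**3.3 Example** The ordering assumption is needed even when $\omega=1$ and $M$ is strictly diagonally dominant. Let $n=2$ and $M_{12}=-b$ with $b=0.95$. Processor 1 takes the first update of variable 1, reads its data, and is then held up. Processor 2 performs the other nineteen updates in cyclic order, after which processor 1 writes its result. This violates 2.1(b), and the error $e$ becomes $Qe=(be_2,\ b^{19}e_1)$. For $e=(x,1)$,

$$e^TM(e-Qe)=(x-b)^2+(1-bx)(1-b^{19}x).$$

This is positive at $x=0$. It is negative at $x=1.2$, because $b^{19}<0.38$. After scaling $e$, the run therefore raises $f$ when $x=1.2$, and the line search stalls for some $x\in(0,1.2)$. Yet $Q$ is a maximum norm contraction, so the same schedule converges when repeated without the line search.

One question remains open. The example after Theorem 2.11 requires that two variables each be updated many times without seeing the other, which cannot happen in shared memory. It would be useful to know whether (2.16) holds for shared memory runs with a constant independent of the number of sweeps.
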